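# Second Mappings for Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extended projection methods for monotone variational inequalities rest on an inequality that links the natural residual with the second mapping $G=I+\beta F$. In this paper, we determine the matrices $M$ for which every solvable linear complementarity problem has some homeomorphism $G$ that can play this role. Provided that $I-\beta M$ is nonsingular, they are exactly the row sufficient matrices for which certain explicit cones attached to each solution set form the normal fan of a polyhedron. For these matrices, the residual is even a proximal mapping composed with a homeomorphism. Every sufficient matrix of order at most five has this property. For every $n\ge6$ and every $\kappa>0$, there is a solvable $P_*(\kappa)$ problem of order $n$ that has no second mapping for any $\beta>0$.

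**Key Words.** Linear complementarity problems, two-mapping variational inequalities, monotone pairs, sufficient matrices, normal fans.

## 1. Introduction

Given an $n\times n$ matrix $M$ and a vector $q\in R^n$, the linear complementarity problem [denoted by LCP$(q,M)$] is to find $x$ such that
$$x\ge0,\qquad w=Mx+q\ge0,\qquad x^Tw=0.$$
This is the variational inequality for $F(x)=Mx+q$ on $R^n_+$. For any $\beta>0$, its solutions are the zeros of the natural residual
$$r(x)=\min\{x,\beta(Mx+q)\}.\tag{1}$$

For monotone variational inequalities, Zhao (Ref. 1), following He (Ref. 2), showed that $G(x)=x+\beta F(x)$ satisfies
$$[G(x)-G(x^*)]^Tr(x)\ge\|r(x)\|^2,\qquad\text{for all }x\text{ and all solutions }x^*.\tag{2}$$
He deduced an equivalent two-mapping variational inequality and the convergence of a class of methods containing the Douglas–Rachford method. His arguments need only (2) and the continuity of $G$ and $G^{-1}$. We therefore call any homeomorphism $G$ of $R^n$ satisfying (2) a *second mapping*, and we ask which problems have one. Our negative results hold even for the weaker inequality
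$$[G(x)-G(x^*)]^Tr(x)\ge0,\qquad\text{for all }x\text{ and all solutions }x^*.\tag{3}$$

The question also arises in the theory of monotone pairs (Ref. 3), where an equation is solved with the help of a partner mapping. Le, Mazgouri, and Théra (Ref. 4) construct invertible partners for linear mappings, and locally for smooth mappings with a nonsingular Jacobian. These constructions do not cover the residual (1), which is nonsmooth and may have singular pieces.

If $M$ is positive semidefinite, Ref. 1 supplies a second mapping. If $M$ is a P-matrix, then $r$ is a homeomorphism, and $G=r$ is one. The usual common extension of these classes is that of sufficient matrices (Ref. 5). Recall that $M$ is *column sufficient* if $x_i(Mx)_i\le0$ for all $i$ forces all these products to vanish. It is *row sufficient* if $M^T$ is column sufficient, and *sufficient* if it is both. By Ref. 6, the sufficient matrices are the union over $\kappa\ge0$ of the classes $P_*(\kappa)$, defined by
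$$x^TMx+4\kappa\sum_i\max\{x_i(Mx)_i,0\}\ge0,\qquad\text{for all }x.$$
Diagonal rescaling cannot make every sufficient matrix positive semidefinite (Ref. 7). One might still expect every sufficient problem to have a second mapping, since $G$ may be nonlinear and may depend on $q$.

We show that this is true for $n\le5$ and false for $n\ge6$, however small $\kappa>0$ is. Both facts come from a characterization that applies to all matrices. To a solution $x$, attach the cone generated by $-q$, the unit vectors $e_i$ with $x_i=0$, and the vectors $-Me_i$ with $w_i=0$. If $I-\beta M$ is nonsingular, second mappings exist for all solvable problems if and only if $M$ is row sufficient and, for each such problem, these cones are the normal cones of a polyhedron. In that case, $r=\operatorname{prox}_\Psi\circ\,G$ for a convex function $\Psi$.

This factorization resembles that of Brenier (Ref. 8), where the inner factor preserves measure but need not be continuous. Equivalence of complementarity problems under homeomorphisms of both the domain and the range is studied in Ref. 9. Here the range keeps its linear structure, which is the source of the obstruction.

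We borrow two ideas. Our entropy construction adapts Birch's theorem and its sign-vector generalizations (see Ref. 10). Our counterexample comes from the classical nonregular triangulation of two nested triangles, and the bound $n\le5$ parallels Lee's theorem that triangulations of corank at most two are regular (see Ref. 11 for both).

Section 2 proves the characterization, and Section 3 treats sufficient matrices. Conclusions are drawn in Section 4.

## 2. Existence of Second Mappings

Let $J=\{\pm1,\dots,\pm n\}$. The index $i$ ranges over $1,\dots,n$, and $j$ ranges over $J$. For $z\in R^n$, set
$$a_i=-Me_i,\qquad a_{-i}=e_i,\qquad y_{\pm i}(z)=\max\{\pm z_i,0\},$$
$$f(z)=\sum_jy_j(z)a_j,\qquad S(q)=f^{-1}(q).$$
The solutions of LCP$(q,M)$ correspond to the points $z=x-w$ of $S(q)$. Let
$$\sigma(z)=\{j:y_j(z)>0\},\qquad Z(z)=\{j:y_{-j}(z)=0\}\supseteq\sigma(z).$$
For $\tau\subseteq J$, write $a_\tau=\{a_j:j\in\tau\}$. We denote by pos the convex conic hull, by $N_Q(p)$ the normal cone of $Q$ at $p$, and by $K^\circ$ the polar of $K=\operatorname{pos}a_J$. The cone described in Section 1 is
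$$C(z)=\operatorname{pos}(\{-f(z)\}\cup a_{Z(z)})=\operatorname{span}a_{\sigma(z)}+\operatorname{pos}a_{Z(z)}.$$

**Definition 2.1.** The matrix $M$ satisfies the *fan condition* if, whenever $S(q)\ne\emptyset$, there is a convex polyhedron $Q\subseteq R^n$ such that
$$\{C(z):z\in S(q)\}=\{N_Q(p):p\in Q\}.$$

Replacing $(M,q)$ by $(\beta M,\beta q)$ changes neither the solutions nor their cones. We may therefore take $\beta=1$ in the proofs of this section. With $z(x)=x-Mx-q$, direct calculation gives
$$x=r(x)+\max\{z(x),0\},\qquad f(z(x))=q+(M-I)r(x).\tag{4}$$

Let $D(z)$ be the set of directional derivatives of $f$ at $z$. It is the union of the cones $\operatorname{span}a_{\sigma(z)}+\operatorname{pos}a_\tau$, where $\tau\subseteq Z(z)$ contains exactly one member of each pair $\pm i$. Thus, $D(z)$ is closed, its convex hull is $C(z)$, and $f(z')-f(z)\in D(z)$ for $z'$ near $z$.

Let $U(q)$ be the complement of the union of those cones $\operatorname{pos}a_{\sigma(z)}$, $z\in R^n$, that do not contain $q$. It is an open cone containing $q$, and
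$$f(z)\in U(q)\ \Longrightarrow\ Z(z)\subseteq Z(z^*)\text{ for some }z^*\in S(q).\tag{5}$$
Suppose that $f(R^n)=K$ and $q\in K$. If $q+td\in K$ for small $t>0$, then (5) gives $d\in C(z^*)$ for some $z^*\in S(q)$. Hence,
$$\text{the cones }C(z),\ z\in S(q),\text{ cover }K,\text{ and they cover }R^n\text{ if }q\in\operatorname{int}K.\tag{6}$$

We show first that (3) determines the normal cones of the transformed solution set.

**Lemma 2.1.** Let $I-M$ be nonsingular and $S(q)\ne\emptyset$. Let $G$ be a continuous injection into $R^n$ that is defined and satisfies (3) on an open neighborhood of the solution set. Then, there are a closed convex set $Q$ and a mapping $g:S(q)\to Q$ such that
$$D(z)=C(z)=N_Q(g(z)),\qquad\text{for all }z\in S(q).$$
If $G$ is a homeomorphism of $R^n$, then $Q$ is a polyhedron and $g$ is a homeomorphism onto $Q$.

**Proof.** Define $g$ near $S(q)$ by $g(z(x))=(M-I)^{-T}G(x)$. By invariance of domain, its range is open and its inverse is continuous. Let $Q$ be the closed convex hull of $g(S(q))$, and let $T=f\circ g^{-1}-q$. By (3) and (4),
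$$(u-p')^TT(u)\ge0,\qquad\text{for all }p'\in Q\text{ and all }u\text{ in the range of }g.\tag{7}$$
Fix $z\in S(q)$ and put $p=g(z)$. Taking $u=g(z+tv)$ in (7), dividing by $t$, and letting $t\downarrow0$, we obtain $D(z)\subseteq N_Q(p)$. Hence, $C(z)\subseteq N_Q(p)$.

Conversely, let $0\ne d\in N_Q(p)$. Scale $d$ so that the closed ball of radius $\|d\|$ about $p$ lies in the range of $g$. For $\epsilon>0$, the field $T(u)+\epsilon(u-p-d)$ has a nonnegative inner product with $u-p$ on the boundary of this ball. By Brouwer's theorem, it has a zero $u_\epsilon$ in the ball. By (7),
$$\|u_\epsilon-p\|^2\le d^T(u_\epsilon-p).$$
As $\epsilon\downarrow0$, every cluster point of $u_\epsilon$ is a zero of $T$, so it lies in $Q$. The last inequality shows that it equals $p$. Therefore, $g^{-1}(u_\epsilon)\to z$, and
$$p+d-u_\epsilon=T(u_\epsilon)/\epsilon\in D(z)$$
for small $\epsilon$. In the limit, $d\in D(z)$.

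Now let $G$ be a homeomorphism of $R^n$, and let $p'\in Q$. Taking $u=p'-tT(p')$ in (7) and letting $t\downarrow0$ gives $T(p')=0$. So $Q=g(S(q))$, and $Q$ has finitely many normal cones, each finitely generated. By projecting onto $Q$, we see that every point outside $Q$ violates the supporting inequality of one of these generators. Thus, $Q$ is a polyhedron. □

A *dependence* is a vector $u\in R^J$ with $\sum_ju_ja_j=0$. Equivalently, $u_i=\xi_i$ and $u_{-i}=(M\xi)_i$ for some $\xi$. If $z,z'\in S(q)$, then $u=y(z)-y(z')$ is a dependence with all $u_iu_{-i}\le0$. Row sufficiency says that the products $(a_i^T\pi)(a_{-i}^T\pi)$ all vanish whenever they are all nonnegative.

**Lemma 2.2.** Let $M$ be row sufficient, and let $u\ne0$ be a dependence with all $u_iu_{-i}\le0$. Then, there is $\pi\ne0$ such that
$$\operatorname{sign}(a_j^T\pi)\in\{0,\operatorname{sign}u_{-j}\},\qquad\text{for all }j.$$
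If $M$ is sufficient, we can arrange that $\operatorname{sign}(a_j^T\pi)=\operatorname{sign}u_{-j}$ for all $j$.

**Proof.** Let $J_0=\{j:u_j=0\ne u_{-j}\}$ and $I_0=\{i:u_i=u_{-i}=0\}$. Set
$$V=\{\pi:\ a_j^T\pi=0\text{ if }u_j\ne0,\quad a_i^T\pi=a_{-i}^T\pi\text{ if }i\in I_0\}.$$
By row sufficiency, $a_j^T\pi=0$ for all $\pi\in V$ and $j\notin J_0$. It suffices to find $\pi\in V$ for which the numbers $u_{-j}a_j^T\pi$, $j\in J_0$, are nonnegative and not all zero.

If there is none, Stiemke's theorem gives $\mu_j>0$ with $\sum_{j\in J_0}\mu_ju_{-j}a_j\in V^\perp$. So there is a dependence $u'$ with $u'_j=-\mu_ju_{-j}$ on $J_0$ and $u'_i=-u'_{-i}$ on $I_0$. For small $\epsilon>0$, each pair of components of $u+\epsilon u'\ne0$ either has a negative product or is $(0,0)$. Hence, $M+\Delta$ is singular for some positive diagonal matrix $\Delta$. A nonzero null vector of $M^T+\Delta$ contradicts row sufficiency.

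If $M$ is sufficient, then $u_{-j}\ne0$ exactly when $j\in J_0$. If the above numbers cannot all be made positive, Gordan's theorem gives $u'$ as before, with $\mu\ge0$ and $\mu\ne0$. Then, $u+\epsilon u'$ contradicts column sufficiency. □

We now prepare the construction of $G$. Assume that $M$ is row sufficient and satisfies the fan condition. Every feasible problem with a row sufficient matrix is solvable (Ref. 5), so $f(R^n)=K$.

Say that two vectors $q\in K$ have the same *type* if their families $\{\sigma(z):z\in S(q)\}$ coincide. There are finitely many types. The set $U=U(q)$ depends only on the type, and one polyhedron $Q$ serves for the whole type.

Fix a type. By (6), $Q$ contains no line, its recession cone lies in $K^\circ$, and the slacks
$$s_j(p)=\max_{p'\in Q}a_j^Tp'-a_j^Tp$$
are well defined. Let $\hat Q$ be the convex hull of the vertices of $Q$. For $f(z)\in U$, the face
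$$Q(z)=\{p\in Q:s_j(p)=0\text{ for all }j\in Z(z)\}$$
is nonempty by (5). Put
$$\Phi(p,z)=\sum_j\theta(s_j(p),y_{-j}(z)),\qquad\theta(s,t)=s\log(s/t)-s+t,$$
where $\theta(0,t)=t$, and $\theta(s,0)=+\infty$ for $s>0$. On $Q$, the function $\Phi(\cdot,z)$ is finite exactly on $Q(z)$. There it is continuous, strictly convex, and coercive. Denote its minimizer by $p(z)$.

**Lemma 2.3.** The following statements hold.

(i) The mapping $p(\cdot)$ is continuous on $f^{-1}(U)$. Moreover, $p(z)=\hat p+\nu$, where $\hat p\in\hat Q$ maximizes $f(z)^Tp$ over $Q$, and $\nu\in K^\circ$ satisfies $f(z)^T\nu=0$ and $\|\nu\|\le c\|z\|$ for a constant $c$.

(ii) If $q$ has the given type, then $p(\cdot)$ is injective on $S(q)$.

(iii) If $p(z)$ and $p(z')$ are distinct points of $Q(z)\cap Q(z')$, then $[p(z)-p(z')]^T\rho<0$, where
$$\rho=\sum_{j\notin Z(z)\cup Z(z')}\log[y_{-j}(z)/y_{-j}(z')]\,a_j.$$

**Proof.** (i) Write $p(z)=\hat p+\nu$, with $\hat p\in\hat Q$ and $\nu$ a recession direction, and put $t_j=-a_j^T\nu\ge0$. Since $s_j(p(z))=s_j(\hat p)+t_j$, both summands vanish for $j\in Z(z)$. This gives the assertions involving $f(z)$. It also shows that $\hat p+\lambda\nu\in Q(z)$ for all $\lambda\ge0$. If $\nu\ne0$, stationarity at $\lambda=1$ yields
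$$0=\sum_{t_j>0}t_j\log[s_j(p(z))/y_{-j}(z)]\ge\sum_{t_j>0}t_j\log(t_j/\|z\|).$$
Since $t\log t\ge-1/e$, the ratios $t_j/\|z\|$ are bounded in terms of $n$. As $t_{-i}=-\nu_i$, the bound on $\nu$ follows.

If $z^m\to z$, then $p(z^m)$ is bounded and
$$\Phi(p(z^m),z^m)\le\Phi(p(z),z^m)\to\Phi(p(z),z).$$
Since $\theta$ is lower semicontinuous, every cluster point of $p(z^m)$ equals $p(z)$.

(ii) We claim that $N_Q(p(z))=C(z)$ for $z\in S(q)$. By the fan condition, the left side is generated by $-q$ and the vectors $a_j$ with $s_j(p(z))=0$. So it contains $C(z)$. Choose $\tilde p$ with $N_Q(\tilde p)=C(z)$; then $\tilde p\in Q(z)$. If $s_j(p(z))=0<s_j(\tilde p)$, the function $\Phi(\cdot,z)$ has slope $-\infty$ at $p(z)$ toward $\tilde p$, which is impossible. Thus, all the generators lie in $C(z)$, proving the claim.

Suppose that $p(z)=p(z')=p$ for distinct $z,z'\in S(q)$. Apply Lemma 2.2 to $y(z)-y(z')$. The resulting $\pi$ satisfies $a_j^T\pi\le0$ on $Z(z)$ and $a_j^T\pi\ge0$ on $Z(z')$. Hence, $q^T\pi=0$, and $\pi$ is orthogonal to $C(z)=C(z')=N_Q(p)$.

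It follows that $p\pm t\pi\in Q(z)\cap Q(z')$ for small $t$. Also, $s_j(p)$, $y_{-j}(z)$, and $y_{-j}(z')$ are positive whenever $a_j^T\pi\ne0$. Both objective functions are stationary at $p$ along $\pi$. Subtracting their derivatives gives
$$\sum_{a_j^T\pi\ne0}(a_j^T\pi)\log[y_{-j}(z)/y_{-j}(z')]=0.$$
The sum is nonempty, and each term is positive by Lemma 2.2. This is a contradiction.

(iii) Add the strict inequalities $\Phi(p(z),z)<\Phi(p(z'),z)$ and $\Phi(p(z'),z')<\Phi(p(z),z')$. □

The vector $\rho$ does not depend on the type. This allows us to add the mappings of different types without losing injectivity.

**Theorem 2.1.** For a real $n\times n$ matrix $M$, the following statements are equivalent.

(a) There is $\beta>0$, with $I-\beta M$ nonsingular, such that every solvable LCP$(q,M)$ has a homeomorphism $G$ of $R^n$ satisfying (3).

(b) $M$ is row sufficient and satisfies the fan condition.

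(c) For every $\beta>0$ and every $q$, there are a homeomorphism $G$ of $R^n$ and a closed proper convex function $\Psi$ such that $r=\operatorname{prox}_\Psi\circ\,G$.

The mapping in (c) is a second mapping. In fact,
$$[G(x)-G(x')]^T[r(x)-r(x')]\ge\|r(x)-r(x')\|^2,\qquad\text{for all }x,x'.\tag{8}$$

**Proof.** Proximal mappings are firmly nonexpansive, so (c) implies (8) and (a).

*(a) implies (b).* Lemma 2.1 gives the fan condition and $D(z)=C(z)$ for every $z$. In particular, $f(R^n)=D(0)=K$. We show next that all principal minors of $M$ are nonnegative.

For $q\in\operatorname{int}K$, the polyhedron $Q$ is compact by (6), so $S(q)$ is compact. Consequently, $f$ is proper over $\operatorname{int}K$. Indeed, suppose that $\|z^m\|\to\infty$ in one closed orthant and $f(z^m)\to q\in\operatorname{int}K$. That orthant then contains a point of $S(q)$ and a nonzero $d$ with $f(d)=0$, so $S(q)$ contains a ray. Therefore, the Brouwer degree of $f$ is constant over the connected set $\operatorname{int}K$.

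Let $\det M_{\alpha\alpha}\ne0$, and take $z$ positive on $\alpha$ and negative elsewhere. Then, $f(z)\in\operatorname{int}K$ and $C(z)=R^n$. So $Q$ is a point, and $z$ is the only preimage of $f(z)$. The degree is thus $(-1)^n\operatorname{sign}\det M_{\alpha\alpha}$. Comparison with $\alpha=\emptyset$ gives $\det M_{\alpha\alpha}>0$.

Now suppose that all products $(a_i^T\pi)(a_{-i}^T\pi)$ are nonnegative. Choose $\lambda\in R^J_+$ such that each vector $b_i=\lambda_ia_i-\lambda_{-i}a_{-i}$ is orthogonal to $\pi$. We take both weights $\lambda_{\pm i}$ positive if the $i$th product is positive, and exactly one positive otherwise.

Let $V=\operatorname{span}\{a_j:\lambda_j>0\}$ have dimension $n-k$. Choose $k$ further vectors $a_j$ that, together with $V$, span $R^n$, and raise their weights to one. This gives weights $\lambda'$ and vectors $b'_i$, of which $n-k$ are unchanged. Take $z$ with $Z(z)=\{j:\lambda'_j>0\}$. Since $D(z)=C(z)$ has interior points, some $\tau\subseteq Z(z)$ with one member from each pair gives a basis $a_\tau$. Hence, the sum in
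$$\det(b'_1,\dots,b'_n)=(-1)^n\sum_\alpha\Big(\prod_{i\in\alpha}\lambda'_i\prod_{i\notin\alpha}\lambda'_{-i}\Big)\det M_{\alpha\alpha}$$
has a positive term and no negative term. So the unchanged vectors $b_i$ are independent and span $V$. Thus, $\pi\perp V$, and all the products vanish. This is row sufficiency.

*(b) implies (c).* Index the types by $k=0,1,\dots$, where $k=0$ is the type of $q=0$. Write $U_k,Q_k,\hat Q_k,p_k$ for the corresponding objects. We have $U_0=R^n$. The normal cones of $Q_0$ lie in $K$, and one of them is $C(0)=K$. After a translation, therefore, $Q_0=K^\circ$, and $p_0$ is positively homogeneous.

Choose smooth functions $\ell_k\ge0$ on $R^n$ that are positive exactly on $U_k$ and constant along rays outside the unit ball. We take $\ell_0=1$. For $k\ge1$, we multiply a smooth function of $v/\|v\|$ by a radial factor that is flat at the origin. Set
$$\eta_k(v)=\max_{p\in\hat Q_k}p^Tv.$$
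The functions $\ell_k(v)p^Tv$, $p\in\hat Q_k$, have uniformly bounded Hessians, and their maximum is $\ell_k\eta_k$. Hence, for large $\gamma$, the function
$$\phi(v)=(\gamma/2)\|v\|^2+\sum_k\ell_k(v)\eta_k(v),\qquad v\in K,$$
extended by $+\infty$ outside $K$, is closed and convex. With $v=f(z)$, define
$$\Gamma(z)=\gamma v+\sum_k\eta_k(v)\nabla\ell_k(v)+\sum_{k:\,v\in U_k}\ell_k(v)p_k(z).$$
By Lemma 2.3(i), $\Gamma$ is continuous on $R^n$, and
$$\Gamma(z)\in\partial\phi(f(z)).$$
Indeed, write $p_k(z)=\hat p_k+\nu_k$. Then, $\ell_k\hat p_k+\eta_k\nabla\ell_k$ is the gradient of a function attaining the $k$th maximum, and $\nu_k\in N_K(v)$. If $\ell_k(v)=0$, all functions in the $k$th maximum have zero gradient at $v$.

Given $q$, set
$$G(x)=r(x)+(M-I)^T\Gamma(z(x)),\qquad\Psi(v)=\phi(q+(M-I)v).$$
By (4), $G(x)-r(x)\in\partial\Psi(r(x))$; that is, $r=\operatorname{prox}_\Psi\circ\,G$. It remains to prove that the continuous mapping $G$ is a homeomorphism.

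Suppose that $G(x)=G(x')$, and put $z=z(x)$ and $z'=z(x')$. Then, $r(x)=r(x')$, so $f(z)=f(z')=:v$. For $v\in U_k$, let $\pi^k=p_k(z)-p_k(z')$. Then,
$$a_j^T\pi^k\ge0\text{ on }Z(z),\qquad a_j^T\pi^k\le0\text{ on }Z(z').\tag{9}$$
The vector $\pi=\sum_k\ell_k(v)\pi^k=\Gamma(z)-\Gamma(z')$ satisfies the same inequalities. Hence, $v^T\pi=0$, and so $a_j^T\pi=0$ on $\sigma(z)$. Moreover, $M^T\pi=\pi$, which means that $a_{\pm i}^T\pi=\mp\pi_i$. Thus, $\pi_i=0$ if $z_i\ne0$. If $z_i=0$, both indices $\pm i$ lie in $Z(z)$, and again $\pi_i=0$.

Since $\pi=0$, equality holds throughout (9). So $p_k(z)$ and $p_k(z')$ lie in $Q_k(z)\cap Q_k(z')$. By Lemma 2.3(iii) and $\pi^T\rho=0$, every $\pi^k$ vanishes. Lemma 2.3(ii), applied to the type of $v$, gives $z=z'$. Then, $x=x'$ by (4).

Finally, suppose that $G(x^m)$ is bounded while $\|x^m\|\to\infty$, and put $z^m=z(x^m)$. Then, $r(x^m)$ and $f(z^m)$ are bounded, and $\|z^m\|\to\infty$. Up to a bounded term, $\Gamma(z^m)$ equals $\nu^m=\sum_k\ell_k\nu_k^m$, where $\nu_0^m=p_0(z^m)$. Since $K^\circ=\{\nu:\nu\le0,\ M^T\nu\ge0\}$, we have componentwise
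$$(M-I)^T\nu^m\ge-\nu^m\ge-p_0(z^m)\ge0.$$
So $p_0(z^m)$ is bounded. A cluster point $d$ of $z^m/\|z^m\|$ then satisfies $f(d)=0$ and $p_0(d)=0=p_0(0)$, contrary to Lemma 2.3(ii).

Thus, $G$ is injective and proper. By invariance of domain, it is an open mapping with closed range, hence a homeomorphism of $R^n$. □

**Remark 2.1.** With $G$ as in (c), consider the extended projection iteration
$$G(x^{k+1})=G(x^k)-r(x^k).$$
By Moreau's identity, this is the proximal point method for the conjugate function $\Psi^*$ in the variable $G(x)$. So $x^k$ converges to a solution whenever one exists. Our $G$ is built from the solution sets of all types, and we make no claim that it can be evaluated or inverted efficiently.

**Remark 2.2.** Column sufficiency is not necessary. The matrix with rows $(0,0)$ and $(1,1)$ is not column sufficient. Yet $G(x)=(x_1,r_2(x))$ is a homeomorphism, and $r(x)$ is the projection of $G(x)$ onto a half-plane.

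## 3. Sufficient Matrices

Let $M$ be sufficient, let $q\in K$, and let $\sigma$ be the union of the sets $\sigma(z)$, $z\in S(q)$. By column sufficiency, $\sigma$ contains no pair $\pm i$. Hence, $|\sigma|\le n$, and $y(\cdot)$ identifies $S(q)$ with
$$Y=\Big\{y\in R^\sigma_+:\sum_{j\in\sigma}y_ja_j=q\Big\}.$$
Choose $\bar z\in S(q)$ with $\sigma(\bar z)=\sigma$. Put $L=\operatorname{span}a_{Z(\bar z)}$ and
$$E=\Big\{u\in R^\sigma:\sum_{j\in\sigma}u_ja_j=0\Big\},\qquad E'=\{(a_{-j}^T\pi)_{j\in\sigma}:\pi\in L^\perp\}.$$
The dimension of $E$ is that of the solution set, and $\dim E'=\dim L^\perp$.

**Lemma 3.1.** The subspaces $E$ and $E'$ have the same sign vectors. For $z\in S(q)$,
$$C(z)=L+\operatorname{pos}\{a_{-j}:j\in\sigma,\ y_j(z)=0\}.\tag{10}$$

**Proof.** Lemma 2.2 shows that every sign vector of $E$ occurs in $E'$. Applied to $M^T$, it gives the following converse: if all products $(a_i^T\pi)(a_{-i}^T\pi)$ vanish, there is a dependence $u$ with $\operatorname{sign}u_{-j}=\operatorname{sign}(a_j^T\pi)$ for all $j$. For $\pi\in L^\perp$, this $u$ is supported in $\sigma$. This proves the first assertion.

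Let $\pi\in C(\bar z)^\circ$. All its products are nonnegative, hence zero. For the corresponding $u$ and small $\epsilon>0$, the vector $y(\bar z)-\epsilon u$ is nonnegative and has a zero in each pair. It therefore represents a solution. So $u$ is supported in $\sigma$, and $\pi\in L^\perp$. Thus, $C(\bar z)=L$. Since $Z(z)\supseteq Z(\bar z)$, (10) follows. □

Subspaces with the same sign vectors have equal dimensions, and their orthogonal complements also have the same sign vectors (Ref. 12, Chapter 6). We combine this with an elementary planar fact.

**Lemma 3.2.** Let $(b_j)$ and $(b'_j)$ be finite families spanning $R^m$, $m\le2$, whose linear relations have the same sign vectors. Then, there is an odd, positively homogeneous homeomorphism $\omega$ of $R^m$ that maps $\operatorname{pos}b_\tau$ onto $\operatorname{pos}b'_\tau$ for every index set $\tau$.

**Proof.** Only $m=2$ needs an argument. The sign vectors determine which $b_j$ vanish and which vectors $\pm b_k$ lie in the cone generated by any given set of vectors $\pm b_j$. So the rays through $\pm b_j$ and those through $\pm b'_j$ have the same coincidences and adjacencies. Map each sector between adjacent rays linearly onto the corresponding sector, taking unit generators to unit generators. This suffices, since $\operatorname{pos}b_\tau$ consists of the origin, the rays it contains, and the sectors both of whose rays it contains. □

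**Theorem 3.1.** Let $M$ be sufficient. If $n\le5$, or if all solution sets of the problems LCP$(q,M)$ have dimension at most two, then statement (c) of Theorem 2.1 holds.

**Proof.** We verify the fan condition. Fix $q\in K$, and let $d=\dim E=\dim E'$. By hypothesis, $|\sigma|-d\le2$ or $d\le2$.

Suppose first that $m=|\sigma|-d\le2$. Choose families $(b_j)$ and $(b'_j)$ spanning $R^m$ whose spaces of linear relations are $E$ and $E'$. Then, $Y=\{y\ge0:\sum y_jb_j=b\}$ for some $b$. Put
$$Y'=\Big\{s\ge0:\sum s_jb'_j=\omega(b)\Big\}.$$
A set $\tau$ is the support of a point of $Y$ exactly when $b$ lies in the relative interior of $\operatorname{pos}b_\tau$. Hence, $Y$ and $Y'$ have the same supports. For a fixed $h\in Y'$, the slack vectors of
$$Q=\{p\in L^\perp:a_{-j}^Tp\le h_j,\ j\in\sigma\}$$
fill out $Y'$. So the normal cones of $Q$ are exactly the cones (10).

Suppose next that $d\le2$. Write $E=\{(b_j^Tv)_{j\in\sigma}:v\in R^d\}$. Let $b'_j$ be the projection of $a_{-j}$ onto $L^\perp\cong R^d$. The spaces of linear relations are now $E^\perp$ and $E'^\perp$, so Lemma 3.2 applies.

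The cones $\operatorname{pos}\{b_j:y_j=0\}$, $y\in Y$, form the normal fan of the full-dimensional polyhedron $\{v:b_j^Tv\le y_j(\bar z),\ j\in\sigma\}$. Their images $\operatorname{pos}\{b'_j:y_j=0\}$ therefore form a fan of pointed cones with convex union $\operatorname{pos}b'_\sigma$. In dimension at most two, such a fan is the normal fan of the circumscribed polyhedron
$$Q=\{p\in L^\perp:u^Tp\le1\text{ for every unit vector }u\text{ on a ray of the fan}\}.$$
The normal cones of $Q$ in $R^n$ are again the cones (10). □

The next result shows that the bound on $n$ is sharp, even for matrices arbitrarily close to a skew-symmetric one.

**Theorem 3.2.** Let $n\ge6$ and $\kappa>0$. There is a solvable LCP$(q,M)$ of order $n$, with $M$ sufficient and in $P_*(\kappa)$, that has the following property. For every $\beta>0$, no continuous injection from an open neighborhood of the solution set into $R^n$ satisfies (3).

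**Proof.** Let $n=6$ and $\mathbf 1=(1,1,1)^T$, and read indices in $R^3$ modulo 3. For $0<t<1$, set
$$A=\begin{pmatrix}2&1&1\\1&2&1\\1&1&2\end{pmatrix},\qquad B=\begin{pmatrix}2&1+t&1\\1&2&1+t\\1+t&1&2\end{pmatrix},$$
$$M=\begin{pmatrix}0&-A\\B&0\end{pmatrix},\qquad q=\begin{pmatrix}0\\-\mathbf 1\end{pmatrix}.$$

All minors of $A$ are nonzero. Hence, for nonzero $\xi,\zeta\in R^3$, the vectors $(\xi,A\xi)$ and $(A\zeta,\zeta)$ have at most two zero components each. By compactness, there is $\delta>0$ such that
$$\sum_i|\xi_i(A\zeta)_i|+\sum_i|\zeta_i(A\xi)_i|\ge\delta\|\xi\|\|\zeta\|.$$
Since $\|B-A\|=t$, for $x=(\xi,\zeta)$ we obtain
$$|x^TMx|\le t\|\xi\|\|\zeta\|,\qquad 2\sum_i\max\{x_i(Mx)_i,0\}\ge(\delta-2t)\|\xi\|\|\zeta\|.$$
The same estimates hold for $M^T$. Fix $t$ so small that $t\le2\kappa(\delta-2t)$. Then, $M$ and $M^T$ belong to $P_*(\kappa)$, and so $M$ is sufficient.

If $M(\xi,\zeta)=\lambda(\xi,\zeta)$ with $\lambda>0$, then $B\xi=-\lambda^2A^{-1}\xi$. Since $A$ is positive definite and $\xi^TB\xi\ge(1-t)\|\xi\|^2$, this forces $\xi=\zeta=0$. So $I-\beta M$ is nonsingular for all $\beta>0$.

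For $i=1,2,3$, the vector $x^i=(e_i,0)$ is a solution, with $w^i=(0,e_i+te_{i-1})$. Its cone contains all vectors $(0,e_k)$ and $(0,-Be_k)$, which generate $\{0\}\times R^3$. Hence, its cone is $W_i\times R^3$, where
$$W_i=\operatorname{pos}\{e_{i-1},\ e_{i+1},\ \mathbf 1+e_{i+1}\}.$$

Suppose that a mapping as in the statement exists. By Lemma 2.1, applied to $(\beta M,\beta q)$, these three cones are normal cones of one convex set. Let $p^i\in R^3$ be the first blocks of the corresponding points. For $d\in W_i$, we have
$$d^Tp^i\ge d^Tp^k,\qquad\text{with equality if and only if }d\in W_k.\tag{11}$$
Taking $d=e_k$ shows that the two points $p^i$ with $i\ne k$ have the same $k$th component. So there are $h\in R^3$ and numbers $\alpha_i$ such that
$$p^i=h-\alpha_ie_i.$$
Now take $d=\mathbf 1+e_{i+1}\in W_i$. Every $v\in W_{i-1}$ satisfies $v_i\ge2v_{i-1}$, so $d\notin W_{i-1}$. By (11), $\alpha_i<\alpha_{i-1}$. Thus,
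$$\alpha_1<\alpha_3<\alpha_2<\alpha_1,$$
a contradiction.

For $n>6$, extend $M$ by zero rows and columns, and extend $q$ by ones. The cones become $W_i\times R^{n-3}$, and the argument is unchanged. □

**Remark 3.1.** The solution set in this example has dimension three, so the second bound in Theorem 3.1 is also sharp. At $t=0$, the problem is the optimality system of a linear program, and the mapping of Ref. 1 applies.

**Remark 3.2.** Row sufficiency alone is not enough in Theorem 3.1. The matrix with rows $(0,0,0)$, $(1,1,1)$, $(1,1,1)$ is row sufficient. For $q=(0,-1,-1)^T$, its solution set is a triangle with a ray attached at a vertex. This set is not homeomorphic to a convex set, so statement (a) of Theorem 2.1 fails by Lemma 2.1.

## 4. Conclusions

Apart from finitely many values of $\beta$ for each matrix, Theorem 2.1 determines when the inequality behind the extended projection methods can be restored, for all $q$, by a change of variables. The answer is row sufficiency together with the fan condition. For sufficient matrices, the fan condition is automatic up to order five, and from order six it can fail within every class $P_*(\kappa)$ with $\kappa>0$.

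Two questions are left open. One is the corresponding characterization for affine variational inequalities over general polyhedra. The other is to identify the problems that have a second mapping which can be evaluated and inverted efficiently.
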